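\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dom}{\mathbb{C}}

\title{A proof by one projection that recurrence with affine level mappings
is P-time decidable for linear CLP($\R$)\\ {\large\em Technical note}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mesnard and Serebrenik proved that recurrence with respect to some affine level
mapping is decidable in polynomial time for logic programs with linear
constraints over $\Q$, $\Q^+$, $\R$ or $\R^+$. We give a simpler proof. It
reduces the problem to satisfiability of linear inequalities by one projection,
with no appeal to duality or to Farkas' lemma. The only result taken without
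proof is that this satisfiability problem is in P.
\end{abstract}

\noindent{\em Keywords:} constraint logic programming -- termination --
affine level mapping -- projection

\section{Introduction}
\label{sec:intro}

A standard way to prove that a logic program terminates is to show that it is
{\em recurrent}: ground atoms are given levels, which stay non-negative and drop
from the head of a rule to its body~\cite{Bezem}. In constraint logic
programming (CLP) with linear constraints over the reals, termination is
undecidable~\cite{Tiwari}. Mesnard and Serebrenik~\cite{MS} showed, however,
that over the rationals or the reals, non-negative or not, one can decide in
polynomial time whether the levels can be chosen to be affine functions of the
arguments.

Their proof treats the coefficients of the level mapping as unknowns. It splits
the program into binary rules, attaches to each rule two optimisation problems
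with symbolic objectives, and makes them linear by the duality theorem. The
shortest proof known to us uses the affine form of Farkas' lemma for the same
purpose~\cite[Section~4.1]{Survey}. In both, the quoted theorem is what makes
the procedure complete.

In this note we prove the result of~\cite{MS}, for all four domains and for
rules with any number of body atoms, without either theorem. Adding $1$ to all
levels gives the two requirements, decrease and non-negativity, the same form.
The question then is whether a hyperplane separates the origin from a finite
union of polyhedra. We answer it by adding up scaled copies of the program's own
constraints and asking whether the sum can be zero. If it cannot, the origin
violates one inequality of a projection, and that inequality is the level
mapping.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:alm} contains
the proof. In Section~\ref{sec:related} we compare it with earlier proofs and
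give the sources of its ingredients. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, the constraint domain $\Dom$ is one of $\Q$, $\Q^+$, $\R$ and
$\R^+$, where the superscript means that variables take non-negative values. We
write $\F$ for the field $\Q$ in the first two cases and for $\R$ in the last
two. A {\em constraint} is built from linear equations and non-strict linear
inequalities by conjunction and existential quantification. Coefficients are
rationals written in binary. This covers the language of~\cite{MS}, whose terms
are formed with $0$, $1$ and $+$.

A CLP($\Dom$) {\em program} $P$ is a finite set of rules
$A\leftarrow c,B_1,\ldots,B_n$ with $n\geq 0$, where $c$ is a constraint and
$A,B_1,\ldots,B_n$ are atoms whose arguments are variables. In particular, the
flat programs of~\cite{MS} are of this form. The predicate symbols of these
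atoms form the set $\Pi_P$, and $n_p$ is the arity of $p\in\Pi_P$. Each solution
$\theta$ of $c$ in $\Dom$ yields a {\em ground instance}
$A\theta\leftarrow B_1\theta,\ldots,B_n\theta$ of the rule. The {\em size} of
$P$ is its length in bits.

By a {\em system} we mean a finite conjunction of non-strict linear inequalities
with rational coefficients. An equation counts as two inequalities, and the
variables of a system always range over $\F$. Each rule has an associated system
$G\tilde{x}\geq b$, computed in polynomial time as follows. Rename the bound
variables of $c$ apart and drop the quantifiers. If $\Dom$ is $\Q^+$ or $\R^+$,
add $x\geq 0$ for every variable $x$ of the rule, including those formerly
bound. Finally, add a new variable $x_0$ and the equation $x_0=1$. The solutions
of this system yield exactly the ground instances of the rule.

\begin{example}
\label{ex:run}
We borrow from~\cite{MS} the CLP($\Q$) rule
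\[ p(x)\leftarrow 72\geq x,\ y=x+1,\ p(y). \]
Its system, in the variables $\tilde{x}=(x_0,x,y)$, is
$x_0=1\land -x\geq -72\land y-x=1$. Its ground instances are
$p(e)\leftarrow p(e+1)$ for the rationals $e\leq 72$.
\end{example}

We need one fact about systems, due to Fourier: they are closed under
projection.

\begin{lemma}
\label{lem:fourier}
For every system $S(\tilde{z},\tilde{y})$ there is a system $S'(\tilde{z})$
equivalent to $\exists\tilde{y}\,S(\tilde{z},\tilde{y})$, both over $\Q$ and
over $\R$.
\end{lemma}

\begin{proof}
It suffices to eliminate one variable $y$. After division by a positive number,
each inequality involving $y$ reads $y\geq l_i$ or $u_k\geq y$, where $y$ does
not occur in $l_i$ or $u_k$. Some $y$ meets these finitely many bounds exactly
when no lower bound exceeds an upper bound. So replace them by all the
inequalities $u_k\geq l_i$.
\end{proof}

Eliminating all variables shows that a system is satisfiable over $\Q$ if and
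only if it is satisfiable over $\R$. The next theorem is the only result we use
without proof, and it serves only to bound the running time.

\begin{theorem}[Khachiyan~\cite{Khachiyan}; see also {\cite[Chapter~13]{Schrijver}}]
\label{thm:khachiyan}
In time polynomial in the size of a system, one can decide whether it is
satisfiable and, if so, find a rational solution.
\end{theorem}

\section{Alm-recurrent programs}
\label{sec:alm}

We first recall the class of programs introduced in~\cite{MS}.

\begin{definition}
\label{def:alm}
An {\em affine level mapping} assigns to each ground atom the number
\[ |p(e_1,\ldots,e_{n_p})|=\mu_{p,0}+\mu_{p,1}e_1+\cdots+\mu_{p,n_p}e_{n_p}, \]
where the $\mu_{p,i}$ are fixed reals. A program $P$ is {\em alm-recurrent} if
there are such a mapping and a real $\epsilon>0$ with
\[ |A|\geq |B_i|+\epsilon \qquad\mbox{and}\qquad |B_i|\geq 0 \]
for every ground instance $A\leftarrow B_1,\ldots,B_n$ of a rule of $P$ and all
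$1\leq i\leq n$.
\end{definition}

For $n\geq 1$ these conditions imply $|A|\geq 0$. As in~\cite{MS}, rules without
body atoms impose nothing.

We now view ground atoms as vectors. Let $d=\sum_{p\in\Pi_P}(1+n_p)$, and give
each $p$ its own block of $1+n_p$ coordinates of $\F^d$. For a ground atom
$A=p(\tilde{e})$, let $[A]\in\F^d$ have $(1,\tilde{e})$ in the block of $p$ and
zeros elsewhere. The affine level mappings are then the scalar products
$|A|=\tilde{\mu}\cdot[A]$ with $\tilde{\mu}\in\R^d$. Let $W_P$ be the set of all
vectors
\[ [A]-[B_i] \qquad\mbox{and}\qquad [B_i], \]
with $A$ and $B_i$ as in Definition~\ref{def:alm}. Then $P$ is alm-recurrent if
and only if some $\tilde{\mu}\in\R^d$ satisfies
\begin{equation}
\label{eq:sep}
\tilde{\mu}\cdot\tilde{w}\geq 1 \quad\mbox{for all } \tilde{w}\in W_P.
\end{equation}
Indeed, (\ref{eq:sep}) gives Definition~\ref{def:alm} with $\epsilon=1$.
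Conversely, if $|\cdot|$ and $\epsilon$ satisfy that definition, the
coefficients of the affine level mapping $A\mapsto |A|/\epsilon+1$
satisfy~(\ref{eq:sep}).

Discard the rules whose systems are unsatisfiable, as they have no ground
instances. Each body atom of a remaining rule contributes two sets to $W_P$, one
for $[A]-[B_i]$ and one for $[B_i]$. Both vectors are linear in the variables of
the rule's system, since $x_0$ supplies the constant $1$. Hence
\[ W_P=W_1\cup\cdots\cup W_m, \qquad
   W_j=\{M_j\tilde{x}\mid G_j\tilde{x}\geq b_j\}. \]
Here $m$ is twice the number of body atoms in the remaining rules,
$G_j\tilde{x}\geq b_j$ is the satisfiable system of one of these rules, and
$M_j$ is a matrix with entries in $\{-1,0,1\}$, read off from that rule.

\begin{definition}
\label{def:hull}
Take a new variable $t_j$ and a new tuple $\tilde{x}_j$ for each $j$, and a
$d$-tuple $\tilde{z}$. The system $H_P(\tilde{z})$ is
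\[ \tilde{z}=\sum_{j=1}^m M_j\tilde{x}_j \ \land\ \sum_{j=1}^m t_j=1 \ \land\
   \bigwedge_{j=1}^m \bigl(t_j\geq 0\ \land\ G_j\tilde{x}_j\geq t_jb_j\bigr). \]
\end{definition}

\begin{theorem}
\label{thm:criterion}
A program $P$ with linear constraints over $\Q$, $\Q^+$, $\R$ or $\R^+$ is
alm-recurrent if and only if $H_P(0)$ is unsatisfiable.
\end{theorem}

\begin{proof}
Suppose that $H_P(0)$ is unsatisfiable. By Lemma~\ref{lem:fourier}, project
$H_P(\tilde{z})$ to a system $S'(\tilde{z})$. The origin violates some
inequality of $S'$. This inequality reads
$\tilde{\mu}\cdot\tilde{z}\geq\beta$ with $\beta>0$, and after division we may
take $\beta=1$. Every point $M_j\tilde{x}$ of $W_j$ satisfies $S'$: put $t_j=1$
and $\tilde{x}_j=\tilde{x}$, and put $t_i=0$ and $\tilde{x}_i=0$ for $i\neq j$.
So $\tilde{\mu}$ satisfies~(\ref{eq:sep}).

Conversely, suppose that $\tilde{\mu}$ satisfies~(\ref{eq:sep}) and that
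$H_P(0)$ has a solution $(t_j,\tilde{x}_j)_{1\leq j\leq m}$. For each $j$ choose
$\tilde{a}_j$ over $\F$ with $G_j\tilde{a}_j\geq b_j$. For every natural number
$k$ we have $G_j(\tilde{a}_j+k\tilde{x}_j)\geq(1+kt_j)b_j$ and $1+kt_j>0$. Thus
$M_j(\tilde{a}_j+k\tilde{x}_j)/(1+kt_j)$ lies in $W_j$, and (\ref{eq:sep}) gives
\[ \tilde{\mu}\cdot M_j(\tilde{a}_j+k\tilde{x}_j)\ \geq\ 1+kt_j. \]
Sum over $j$. As $\sum_j M_j\tilde{x}_j=0$ and $\sum_j t_j=1$, we get
$\sum_j\tilde{\mu}\cdot M_j\tilde{a}_j\geq m+k$ for every $k$. This is
impossible, because the left-hand side does not depend on $k$.
\end{proof}

\begin{example}
For the rule of Example~\ref{ex:run} we have $[p(e)]=(1,e)$, so
$W_1=\{(0,-1)\}$ and $W_2=\{(1,e)\mid e\leq 73\}$. The projection of
$H_P(z_0,z_1)$ is
\[ z_0\geq 0 \ \land\ 1\geq z_0 \ \land\ 74z_0-z_1\geq 1. \]
The origin violates the last inequality, which gives the level mapping
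$|p(x)|=74-x$.

Now delete the guard $72\geq x$. Then $H_P(0)$ has the solution $t_1=1$,
$\tilde{x}_1=(1,0,1)$, $t_2=0$, $\tilde{x}_2=(0,1,1)$, so the new program is not
alm-recurrent. Here $t_2=0$ while $\tilde{x}_2\neq 0$. This is why the proof
adds the points $\tilde{a}_j$ instead of dividing by $t_j$.
\end{example}

The theorem of Mesnard and Serebrenik follows.

\begin{theorem}
\label{thm:main}
For programs $P$ with linear constraints over $\Q$, $\Q^+$, $\R$ or $\R^+$,
whether $P$ is alm-recurrent can be decided in time polynomial in the size
of~$P$.
\end{theorem}

\begin{proof}
Test the system of each rule, discard the rules that fail, and test $H_P(0)$.
By Theorem~\ref{thm:criterion}, this decides alm-recurrence. Both $m$ and $d$
are at most linear in the size of $P$, so $H_P(0)$ can be written down in
polynomial time. Each test takes polynomial time by
Theorem~\ref{thm:khachiyan}.
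\end{proof}

The projection $S'$ may be very large, but the procedure never computes it. Note
also that the decision part of Theorem~\ref{thm:khachiyan} cannot be avoided,
because it is a special case of Theorem~\ref{thm:main}: the rule
$p(\tilde{x})\leftarrow c(\tilde{x}),\ \tilde{y}=\tilde{x},\ p(\tilde{y})$ is
alm-recurrent exactly when $c$ is unsatisfiable.

We end with two remarks that Theorem~\ref{thm:main} does not need. First, as
in~\cite{MS}, a level mapping can be found in polynomial time when one exists.
Write $H_P(\tilde{z})$ as $D\tilde{z}+E\tilde{y}\geq f$, where $\tilde{y}$
collects the $t_j$ and the $\tilde{x}_j$. The proof of Lemma~\ref{lem:fourier}
forms only non-negative combinations of inequalities. So, if $P$ is
alm-recurrent, the inequality $\tilde{\mu}\cdot\tilde{z}\geq 1$ found above
comes from a row vector $\lambda\geq 0$ with $\lambda E=0$ and $\lambda f=1$.
Theorem~\ref{thm:khachiyan} finds some such $\lambda$. Then $H_P(\tilde{z})$
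implies $\lambda D\tilde{z}\geq 1$, so $\lambda D$ satisfies~(\ref{eq:sep}).

Second, Theorems~\ref{thm:criterion} and~\ref{thm:main} remain true if rules may
contain strict inequalities. Keep these strict when discarding rules, defining
$W_j$ and choosing $\tilde{a}_j$, and make them non-strict in $H_P$. A row that
holds strictly at $\tilde{a}_j$ also holds strictly at
$(\tilde{a}_j+k\tilde{x}_j)/(1+kt_j)$, so the proof of
Theorem~\ref{thm:criterion} is unchanged. The test of each rule stays
polynomial: by scaling, $G\tilde{x}\geq b\land G'\tilde{x}>b'$ is satisfiable if
and only if the system
$t\geq 1\land G\tilde{x}\geq tb\land G'\tilde{x}\geq tb'+(1,\ldots,1)^T$ is.

\section{Related Works}
\label{sec:related}

Theorem~\ref{thm:main} is due to Mesnard and Serebrenik~\cite{MS}, who built on
the duality method of Sohn and Van Gelder~\cite{SVG}. Methods based on Farkas'
lemma were given by Feautrier~\cite{Feautrier}, Col\'on and Sipma~\cite{CS},
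Podelski and Rybalchenko~\cite{PR}, and Alias et al.~\cite{ADFG}. Bagnara et
al.~\cite{BMPZ} prove that the methods of~\cite{MS} and~\cite{PR} are equivalent
on simple loops. Ben-Amram et al.~\cite{Survey} give a recent survey. For strict
inequalities, Leike and Heizmann~\cite{LH} replace Farkas' lemma by Motzkin's
transposition theorem.

The proof by the affine Farkas lemma is brief once that lemma is granted, so the
two proofs should be compared from the same starting point. A usual elementary
route has three stages. One proves Lemma~\ref{lem:fourier} while keeping track
of multipliers, which gives a theorem of the alternative~\cite{Kuhn}. One then
derives the affine form, which describes all inequalities implied by a
satisfiable system. Finally, one applies it to the two kinds of implication of
each rule and matches coefficients. Our proof of Theorem~\ref{thm:main} uses
Lemma~\ref{lem:fourier} once and without multipliers. It needs no description of
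all implied inequalities, since one violated inequality is enough. What it does
not give is the parametrisation of all valid level mappings that the dual system
of~\cite{MS} provides as a by-product. We claim no gain in running time.

The closest earlier criterion known to us is that of Ben-Amram, Dom\'enech and
Genaim~\cite[Section~5]{BDG}. For a single-path loop, that is, one binary rule
over one predicate, they show that a multiphase ranking function of given depth
exists exactly when a linear system built from copies of the loop constraint is
unsatisfiable. Depth one is the affine case. Their development goes through the
cone of non-negative affine functions and Motzkin's theorem, and the recent
proof of Zhao, Zhao and Gan~\cite[Proposition~18]{ZZG} applies Farkas' lemma.
For vector addition systems with states, Zuleger~\cite{Zuleger} obtains ranking
functions by applying Farkas' lemma to the cycle constraints of Kosaraju and
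Sullivan. Theorem~\ref{thm:criterion} is a criterion of the same kind for
programs with any number of rules and predicates, and it too could be derived by
duality.

The ingredients of our proof are known. Differences of states, their convex
hull, and the use of one block of coordinates per control point appear in the
work of Gonnord, Monniaux and Radanne~\cite{GMR}. The system of
Definition~\ref{def:hull} is Balas' description~\cite{Balas} of the closed
convex hull of a union of polyhedra, applied to $W_P$. Benoy, King and
Mesnard~\cite{BKM} use the same description to compute hulls with a CLP solver.
We borrow the system but do not use the theorem that it describes the hull.
Reading a separating inequality off a projection is classical, as is letting $k$
grow along a ray. Ben-Amram and Genaim~\cite{BG} use the latter for their
witnesses against linear ranking functions. Our contribution is to combine these
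ideas, through the normal form~(\ref{eq:sep}), into a direct proof of the whole
theorem.

\section{Conclusion}
\label{sec:conclusion}

For linear constraints over $\Q$, $\Q^+$, $\R$ and $\R^+$, we have shown that a
program is alm-recurrent exactly when one explicit system, made of scaled copies
of its satisfiable constraints, has no solution. One direction is a projection
and the other is a sum of inequalities. Together with Khachiyan's theorem, this
gives the polynomial-time decidability result of Mesnard and Serebrenik, with no
separate treatment of binary programs.

\end{document}
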